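\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathcal R_{K,T}}
\newcommand{\Ins}{\mathcal S_{K,T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\VTS}{\textup{\textsc{VTS}}}

\title{\LARGE The Sharp Constant in the Regret--Instability Trade-off\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm with small worst-case regret $\Reg$ must have large instability $\Ins$, the worst-case standard deviation of a terminal pull count. For $K$ arms and $T$ rounds, the best product $\Reg\Ins$ is known to lie between the orders $T^{3/2}$ and $T^{3/2}\log K$. We determine the frontier, including its leading constant, for every $K$. For $\sigma$-sub-Gaussian rewards with means in $[-M,M]$, every algorithm with $\Reg\le2MT/5$ satisfies $\Reg\Ins\ge c_K\sigma T^{3/2}$, where $c_K=u_K^3/(1+u_K^2)$ and $u_K+2\arctan u_K=2\arctan\sqrt{K-1}$. The constant increases from $c_2\approx0.131$ to a finite limit $c_\infty\approx0.824$. A new algorithm, Variable-Temperature Softmax (\VTS), attains $(c_K+o(1))\sigma T^{3/2}$, uniformly in $K$, at all regret levels that are $\omega(\sqrt{KT}\log^2K)$ and $o(T)$. We also obtain the asymptotic frontier in closed form when regret is linear in $T$. The lower bound integrates a Cram\'er--Rao inequality along a curve of instances. The algorithm tracks an allocation map, defined by a scalar differential equation, that matches this inequality while controlling the variances of all arms simultaneously.
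\end{abstract}

\section{Introduction}

An adaptive experiment produces both rewards and an allocation. The allocation records how many patients received each treatment, or how much traffic went to each seller, and it fixes the sample sizes available for later analysis. Regret, the usual criterion for multi-armed bandits \citep{lattimore2020}, depends only on the mean of this allocation. It does not say whether a second run of the experiment would allocate in a similar way.

Concentration of pull counts has mainly been studied as a condition for valid inference, beginning with \citet{lai1982}. It holds for UCB and can fail for Thompson sampling \citep{kalvit2021}. It also fails for many minimax-optimal optimistic algorithms \citep{praharaj2025}, while regularization can restore it \citep{halder2026}. Replicability, which asks two runs with a common seed to choose identical actions, is a related requirement with a different cost \citep{deb2026}.

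\citet{chenlu2026} made the tension with regret quantitative. Let $\Reg$ be the worst-case regret with $K$ arms and $T$ rounds, and let $\Ins$ be the worst-case standard deviation of a terminal pull count. They showed that sublinear regret forces $\Reg\Ins=\Omega(T^{3/2})$, and matched this bound up to a factor $\log T$ for fixed $K$. The closest work to ours is that of \citet{wang2026}. For $\sigma$-sub-Gaussian rewards with means in $[-M,M]$, they proved
\begin{equation}
\Reg\Ins\ge C(M,\sigma)\,T^{3/2}\quad\text{if }\Reg\le MT/8,
\qquad
\Reg\Ins=O(T^{3/2}\log K)\quad\text{for \textsc{SLE-UCB}}.
\label{eq:prior}
\end{equation}
The regret guarantee of their algorithm \textsc{SLE-UCB} can be tuned upward from the order $\sqrt{KT}\log K\log(KT)$. Their lower constant is below $10^{-3}\sigma$, and the coefficient of $T^{3/2}$ in their upper bound exceeds $25\sigma\log(2K)$. This leaves three questions: (i) whether the optimal product stays bounded as $K$ grows, (ii) what its value is for a given $K$, and (iii) how the frontier connects to round robin, which has linear regret and no instability.

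Exact variance bounds are available in a neighboring literature. For response-adaptive designs that converge to a \emph{prescribed} allocation, \citet{hu2006} proved a Cram\'er--Rao bound on the variance of the allocation proportions. It is attained by the designs of \citet{hu2009} and \citet{yagouti2026}. Those results are asymptotic at a fixed instance with a fixed number of arms. In our problem the allocation itself must be optimized, the hard instances change with $T$, and $K$ may grow almost as fast as $T$.

\vspace{4pt}
\noindent\textbf{Contributions.} We answer all three questions.
\begin{itemize}
\item \textbf{A lower bound with the sharp constant.} We give an explicit function $F_{K,T}$ such that every algorithm satisfies $\Reg\ge F_{K,T}(\Ins)$, with no error term and no condition on the algorithm. When $\Reg\le 2MT/5$, this reads $\Reg\Ins\ge c_K\sigma T^{3/2}$, with the constants in Table~\ref{tab:constants}.

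\item \textbf{An optimal allocation map.} We construct a softmax whose temperature at each reward level depends on the effective number of arms competing at that level. Its Jacobian is diagonal in an explicit basis, which lets us bound the variances of all arms without losing a constant factor.

\item \textbf{The asymptotically exact frontier.} The resulting algorithm, \VTS, has finite-time guarantees that match the lower bound. If $K=o(T)$, the least regret compatible with instability at most $s$ is $(1+o(1))F_{K,T}(s)$ throughout $0\le s=o\bigl(T/(\sqrt K\log^2K)\bigr)$.

\item \textbf{An instability analysis that is uniform in $K$.} In exponential coordinates, each allocation share depends locally on only polylogarithmically many linear statistics. Estimating those coordinates without bias makes a first-order expansion accurate even when there are many arms.
\end{itemize}

\begin{table}[ht]
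\centering
\begin{tabular}{c|ccccc}
$K$ & $2$ & $3$ & $10$ & $100$ & $\infty$\\ \hline
$c_K$ & $0.131$ & $0.227$ & $0.464$ & $0.702$ & $0.824$
\end{tabular}
\caption{The optimal value of $\Reg\Ins/(\sigma T^{3/2})$, to three decimals.}
\label{tab:constants}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the lower bound, defines \VTS, and derives the frontier. Section~\ref{sec:tools} develops the properties of the allocation map and the estimators. Sections~\ref{sec:regret} and~\ref{sec:instability} bound regret and instability. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Model and performance metrics}
\label{sec:model}

\noindent\textbf{Multi-armed bandits.} We use the model of \citet{wang2026}. An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ reward distributions with means $\mu_1,\dots,\mu_K$. Each pull of arm $i$ returns an independent draw from $\nu_i$. We write $\mu^\star=\max_i\mu_i$.

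\begin{assumption}[Bounded means and sub-Gaussian rewards]
\label{ass}
For given $M,\sigma>0$, every arm has $|\mu_i|\le M$ and $\E_{X\sim\nu_i}e^{u(X-\mu_i)}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.
\end{assumption}

\noindent\textbf{Online learning and objective.} The horizon $T>K$ is known. In round $t$, a possibly randomized algorithm chooses an arm $A_t$ using its earlier observations. Let $N_i(T)$ be the total number of pulls of arm $i$.

\begin{definition}[Worst-case regret and instability]
With suprema over all instances satisfying Assumption~\ref{ass}, set
\[
\Reg=\sup_\nu\sum_{i=1}^K(\mu^\star-\mu_i)\,\E_\nu N_i(T),
\qquad
\Ins=\sup_\nu\max_{i\in[K]}\sqrt{\Var_\nu N_i(T)}.
\]
The \emph{frontier} $\Reg^\star(s)$ is the infimum of $\Reg$ over algorithms with $\Ins\le s$.
\end{definition}

Below, $C$ denotes a universal constant that may change between occurrences. For a random variable $V$ we write $\|V\|_2=(\E V^2)^{1/2}$.

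\section{Fundamental limit and Variable-Temperature Softmax}
\label{sec:main}

\subsection{$K$-armed lower bound}

Define
\[
\phi_K=\arctan\sqrt{K-1},\qquad
q_K(u)=\sin^2\bigl((\phi_K-u/2)_+\bigr),\qquad
g_K(a)=\max_{0\le u\le a}u\,q_K(u).
\]
Note that $q_K(0)=1-1/K$. On $(0,2\phi_K)$, the derivative of $uq_K(u)$ has the sign of $\tan(\phi_K-u/2)-u$. Hence $uq_K(u)$ is unimodal, and its maximizer $u_K$ and maximum $c_K$ satisfy
\begin{equation}
u_K+2\arctan u_K=2\phi_K,\qquad q_K(u_K)=\frac{u_K^2}{1+u_K^2},\qquad c_K=\frac{u_K^3}{1+u_K^2}.
\label{eq:cK}
\end{equation}
Both $u_K$ and $c_K$ increase with $K$, with $u_K>1/2$ and $c_K<1$. The function that describes the frontier is
\begin{equation}
F_{K,T}(s)=T\max_{0\le\Delta\le2M}\Delta\,q_K\Bigl(\frac{s\Delta}{\sigma\sqrt T}\Bigr)
=\begin{cases}
2MT\,q_K\Bigl(\dfrac{2Ms}{\sigma\sqrt T}\Bigr),& 0\le s<\dfrac{u_K\sigma\sqrt T}{2M},\\[3mm]
\dfrac{c_K\sigma T^{3/2}}{s},& s\ge\dfrac{u_K\sigma\sqrt T}{2M}.
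\end{cases}
\label{eq:F}
\end{equation}

\begin{theorem}[Sharp $K$-armed lower bound]
\label{thm:lower}
For all $2\le K<T$, every algorithm satisfies $\Reg\ge F_{K,T}(\Ins)$. In particular, if $\Reg\le2MT/5$, then
\[
\Reg\,\Ins\ge c_K\,\sigma\,T^{3/2}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. Like \citet{chenlu2026} and \citet{wang2026}, we use Gaussian instances and limit how fast the expected number of suboptimal pulls can fall as the gap grows. We replace their chain of two-point tests by a finite-time form of the information inequality of \citet{hu2006}. We also move the optimal and the suboptimal means simultaneously, in the direction that is hardest for the algorithm to detect.

\subsection{Variable-Temperature Softmax}

\noindent\textbf{The allocation map.} Fix a cap $L\ge2$, and let
\[
\kappa(z)=\min\Bigl\{L,\frac{z}{\sqrt{z-1}}\Bigr\}\quad(z>1),\qquad \kappa(z)=L\quad(z\le1).
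\]
This function is Lipschitz with values in $[2,L]$. It is nonincreasing up to $z=2$, nondecreasing afterward, and equal to $L$ for $z\ge L^2$. Given $x\in\mathbb R^d$, let $n_x(t)=\#\{j:x_j>t\}$, and let $Z$ be the continuous, piecewise $C^1$ solution of
\begin{equation}
Z'(t)=-\kappa(Z(t))\bigl(Z(t)-n_x(t)\bigr),\qquad Z(t)=d\quad\text{for }t\le\min_jx_j.
\label{eq:ode}
\end{equation}
With $H$ any antiderivative of $\kappa(Z(\cdot))$, define
\begin{equation}
p_i(x)=\frac{e^{H(x_i)}}{\sum_{j=1}^de^{H(x_j)}}.
\label{eq:map}
\end{equation}
Thus $Z(t)$ is a smoothed count of the arms above level $t$, and $\kappa(Z(t))$ is the inverse temperature at that level. If $x$ is indexed by a subset of $[K]$, we extend $p(x)$ by zero to the other arms. Order-dependent alternatives to softmax were designed by \citet{epasto2020} for Lipschitz constraints in fixed norms. The relevant norm here is weighted by the allocation itself, because the allocation determines how accurately each mean is known.

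\vspace{4pt}
\noindent\textbf{The algorithm.} The inputs are $K,T,\sigma$, a target instability $s$, and an accuracy $\delta$. Set
\begin{equation}
\begin{gathered}
\eps=\frac sT,\qquad \iota=\log\frac1\eps,\qquad \lambda=\frac{\sigma\sqrt T}{s},\qquad \varsigma=\frac\sigma\lambda=\eps\sqrt T,\qquad \gamma=6\varsigma\sqrt\iota,\qquad L=\frac\iota\delta,\\
n_0=\Bigl\lfloor\frac{\delta^2T}{K\iota}\Bigr\rfloor,\qquad T_0=3Kn_0,\qquad T_1=T-2T_0 .
\end{gathered}
\label{eq:parameters}
\end{equation}
All rewards are divided by $\lambda$. The rescaled rewards of arm $j$ are $\varsigma$-sub-Gaussian with mean $x_j=\mu_j/\lambda$. We represent those of Phases 1 and 2 by independent infinite arrays $(Y_{j,n})$ and $(Y'_{j,n})$, and write $\overline Y_j(n)$ for the average of $Y_{j,1},\dots,Y_{j,n}$.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1.} Variable-Temperature Softmax (\VTS)
\smallskip\hrule
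\begin{enumerate}
\item \textbf{Pilot.} Draw independent $\omega_j$ uniformly from $[0,\gamma/\sqrt{T_0}]$. Pull every arm once. Until round $T_0$, pull an arm that maximizes
\[
I_j(n)=\overline Y_j(n)+b(n)+\omega_j,\qquad b(n)=\frac{6\iota n_0}{n}+\log\frac{T_0}{n},
\]
where $n$ is the current count of arm $j$. Call the resulting counts $N_j^0$. Let $\mathcal C=\{j:N_j^0\ge n_0\}$, $\tilde x=(\overline Y_j(n_0))_{j\in\mathcal C}$, and $\tilde p=p(\tilde x)$.

\item \textbf{Estimation.} Pull each arm $j\in[K]$ another $B_j=N_j^0+\lfloor(1-\delta)T_1\tilde p_j\rfloor$ times. For $j\in\mathcal C$, draw an independent Poisson variable $P_j$ with mean $\ell_j=(1-\delta)B_j$, and let
\[
\Pi_j=\prod_{n=1}^{P_j}\Bigl(1+\frac{L(Y'_{j,n}-\tilde x_j)}{\ell_j}\Bigr).
\]
Let $\mathcal A$ be the event that $P_j\le B_j$ and $e^{-\delta/4}\le\Pi_j\le e^{\delta/4}$ for all $j\in\mathcal C$. On $\mathcal A$, set $\hat x_j=\tilde x_j+L^{-1}\log\Pi_j$ for $j\in\mathcal C$. Otherwise set $\hat x=\tilde x$. Let $\hat p=p(\hat x)$.

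\item \textbf{Completion.} Round each $T_1\hat p_j$ up or down to obtain integers $\widehat N_j$ with sum $T_1$. Pull each arm $j$ until its total count is $N_j(T)=2N_j^0+\widehat N_j$.
\end{enumerate}
\hrule
\medskip

The event $\mathcal A$ can be checked from observed rewards, and $M$ is never used. Since $\|\hat x-\tilde x\|_\infty\le\delta/(4L)$, Lemma~\ref{lem:jacobian} below gives $\hat p_j\ge e^{-\delta}\tilde p_j\ge(1-\delta)\tilde p_j$. Hence no arm exceeds its final count before Phase 3, and exactly $T$ pulls are made.

The logarithmic term in the pilot index is the stabilizer of \citet{wang2026}. The product $\Pi_j$ is the Poisson estimator from Monte Carlo simulation \citep{wagner1987,beskos2006}, and it is unbiased for $e^{L(x_j-\tilde x_j)}$. We use it so that small biases do not accumulate over many arms.

\subsection{Achievability and the Pareto frontier}

\begin{theorem}[Regret--instability guarantees for \VTS]
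\label{thm:upper}
There are universal constants $C,\delta_0>0$ with the following property. Let $2\le K<T$, $0<\delta\le\delta_0$, and
\begin{equation}
\frac{\sqrt K}{\delta}\le s\le\frac{\delta^6\,T}{\sqrt K\log^2K}.
\label{eq:range}
\end{equation}
Then \VTS{} satisfies
\begin{equation}
\Reg\le F_{K,T}(s)+C\delta\,\frac{\sigma T^{3/2}}{s}+6MK,
\qquad
\Ins\le(1+C\delta)s.
\label{eq:upper}
\end{equation}
Consequently, $\Reg\Ins\le\bigl(c_K\sigma+C\delta(M+\sigma)\bigr)T^{3/2}$.
\end{theorem}

\begin{proof}
Sections~\ref{sec:regret} and~\ref{sec:instability} prove \eqref{eq:upper}. The product bound follows because $sF_{K,T}(s)\le c_K\sigma T^{3/2}$ and, by \eqref{eq:range}, $Ks\le C\delta T^{3/2}$.
\end{proof}

\begin{corollary}[The frontier]
\label{cor:frontier}
Fix $M$ and $\sigma$. Let $T\to\infty$, with $K\ge2$ and $s\ge0$ depending on $T$ in any way such that $K=o(T)$ and $s=o\bigl(T/(\sqrt K\log^2K)\bigr)$. Then
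\[
\Reg^\star(s)=(1+o(1))\,F_{K,T}(s).
\]
If in addition $s\ge u_K\sigma\sqrt T/(2M)$, then $s\,\Reg^\star(s)=(c_K+o(1))\,\sigma T^{3/2}$.
\end{corollary}

\begin{proof}
Since $F_{K,T}$ is nonincreasing, Theorem~\ref{thm:lower} gives $\Reg^\star(s)\ge F_{K,T}(s)$. For the converse, by passing to subsequences we may assume that either $s/\sqrt T\to0$ or $s\ge c\sqrt T$ for a fixed $c>0$.

In the first case, $F_{K,T}(s)=2MT(1-1/K-o(1))$. Round robin has zero instability and regret at most $2MT(1-1/K)+2M$.

In the second case, run \VTS{} with target $s'=s/(1+C\delta)$, where $\delta\to0$ slowly enough that $s'$ satisfies \eqref{eq:range}. Its instability is at most $s$. The function $sF_{K,T}(s)=\sigma T^{3/2}g_K(2Ms/(\sigma\sqrt T))$ is nondecreasing in $s$, so $F_{K,T}(s')\le(1+C\delta)F_{K,T}(s)$. Moreover, $F_{K,T}(s)\ge g_2(2Mc/\sigma)\,\sigma T^{3/2}/s$, while the other two terms in \eqref{eq:upper} are $o(T^{3/2}/s)$.
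\end{proof}

For fixed $\delta$, the regret levels in Theorem~\ref{thm:upper} start at the order $\sqrt{KT}\log^2K$. This is no larger than the order at which the guarantee for \textsc{SLE-UCB} starts. Above it, both sides of \eqref{eq:prior} are replaced by the single coefficient $c_K\sigma$. For fixed $K$, Corollary~\ref{cor:frontier} covers every instability level $s=o(T)$. For growing $K$, some logarithmic factor in the upper limit on $s$ is necessary; see Remark~\ref{rem:range}.

\section{Allocation map and concentration}
\label{sec:tools}

\subsection{Properties of the allocation map}

In this subsection, $x\in\mathbb R^d$ is arbitrary and $2\le d\le K$. The bounds are trivial for $d=1$. We use the inner product $\langle h,h'\rangle_x=\sum_jp_j(x)h_jh'_j$ and its norm $|h|_x$. First,
\begin{equation}
Z(t)=\sum_{j=1}^de^{H(x_j\wedge t)-H(t)},
\label{eq:Zidentity}
\end{equation}
because both sides solve the linear equation $y'=-H'\cdot(y-n_x)$ and equal $d$ for $t\le\min_jx_j$. In particular, $Z$ is nonincreasing.

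Label the coordinates so that $x_1\ge\dots\ge x_d$, and put
\[
Q_k=\sum_{j\ge k}p_j,\qquad r_k=\frac{p_k}{Q_k},\qquad Z_k=Z(x_k),\qquad \kappa_k=\kappa(Z_k),\qquad\kappa_0=0.
\]
By \eqref{eq:Zidentity}, $Z_k=k-1+1/r_k$. Thus $1<Z_1\le\dots\le Z_d=d$, and $Z_k>k$ for $k<d$. Integrating \eqref{eq:ode} between consecutive coordinates gives
\begin{equation}
x_k-x_{k+1}=\int_{Z_k}^{Z_{k+1}}\frac{\mathrm dz}{\kappa(z)(z-k)},\qquad k<d.
\label{eq:spacing}
\end{equation}
The shape of $\kappa$ and the monotonicity of $(Z_k)$ imply
\begin{equation}
\sum_{k=1}^d|\kappa_k-\kappa_{k-1}|\le3L.
\label{eq:variation}
\end{equation}

For $h\in\mathbb R^d$, define the tail means $m_k=Q_k^{-1}\sum_{j\ge k}p_jh_j$. Put $D_k=h_k-m_{k+1}$ for $k<d$, and $D_d=0$. Since $m_k=r_kh_k+(1-r_k)m_{k+1}$, we have, for $k<d$,
\begin{equation}
h_k-m_k=(1-r_k)D_k,\qquad m_k-m_{k+1}=r_kD_k,\qquad D_k=h_k-h_{k+1}+(1-r_{k+1})D_{k+1}.
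\label{eq:D}
\end{equation}
The vectors $\psi_k=\one_{\{k\}}-r_k\one_{\{k,\dots,d\}}$, $k<d$, together with the all-ones vector $\one$, form an orthogonal basis for $\langle\cdot,\cdot\rangle_x$. They satisfy $|\psi_k|_x^2=p_k(1-r_k)$, and $h=m_1\one+\sum_{k<d}D_k\psi_k$.

\begin{lemma}[Jacobian]
\label{lem:jacobian}
The map $p$ is $C^1$. The Jacobian $J$ of $\log p$ at $x$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$, and
\begin{equation}
(Jh)_i=\sum_{k<d}\kappa_kD_k\psi_k(i)=\kappa_ih_i-\sum_{k\le i}(\kappa_k-\kappa_{k-1})m_k.
\label{eq:J}
\end{equation}
Moreover, $|\log p_i(x)-\log p_i(y)|\le4L\|x-y\|_\infty$ and $|\partial_jp_i(x)|\le4Lp_j(x)$ for all $x,y,i,j$.
\end{lemma}

\begin{proof}
By the implicit function theorem, the relations \eqref{eq:spacing} determine $Z_{d-1},\dots,Z_1$ successively as $C^1$ functions on the closed cone $\{x_1\ge\dots\ge x_d\}$. Let a dot denote differentiation in direction $h$. Then
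\[
h_k-h_{k+1}=\frac{\dot Z_{k+1}}{\kappa_{k+1}(Z_{k+1}-k)}-\frac{\dot Z_k}{\kappa_k(Z_k-k)}.
\]
We have $\dot Z_d=0$ and $(Z_{k+1}-k-1)/(Z_{k+1}-k)=1-r_{k+1}$. Backward induction with the last identity in \eqref{eq:D} therefore gives
\begin{equation}
\dot Z_k=-\kappa_k(Z_k-k)D_k.
\label{eq:Zdot}
\end{equation}
Since $Z_k-k=(1-r_k)/r_k$, this means $\dot r_k=r_k(1-r_k)\kappa_kD_k$. Differentiating $\log p_i=\log r_i+\sum_{k<i}\log(1-r_k)$ yields the first expression in \eqref{eq:J}. By \eqref{eq:D}, it equals $\kappa_i(h_i-m_i)+\sum_{k<i}\kappa_k(m_{k+1}-m_k)$, and summation by parts yields the second.

If $x_k=x_{k-1}$, then $\kappa_k=\kappa_{k-1}$. So the second expression does not depend on how tied coordinates are ordered. The derivatives from the different cones thus agree on their intersections, and $p$ is $C^1$.

The first expression shows that $J$ is diagonal in an orthogonal basis, hence self-adjoint. The second, with \eqref{eq:variation}, gives $\|Jh\|_\infty\le4L\|h\|_\infty$, which proves the Lipschitz bound. Finally, self-adjointness gives $\partial_jp_i=p_j(J\one_{\{i\}})_j$.
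\end{proof}

If arm $j$ is sampled $Tp_j$ times, its estimated mean has variance proportional to $1/p_j$. The next lemma therefore bounds the first-order variance of every allocation share.

\begin{lemma}[Sensitivity]
\label{lem:sensitivity}
For all $x$ and $i$, we have $\sum_j(\partial_jp_i(x))^2/p_j(x)\le1$.
\end{lemma}

\begin{proof}
The sum is $|J\one_{\{i\}}|_x^2$. Expanding in the basis $(\psi_k)$ gives
\[
|J\one_{\{i\}}|_x^2=\sum_{k<d}\frac{\kappa_k^2p_i^2\psi_k(i)^2}{p_k(1-r_k)}=\kappa_i^2p_i(1-r_i)+r_i^2\Gamma_i,
\qquad
\Gamma_i:=Q_i^2\sum_{k<i}\frac{\kappa_k^2p_k}{Q_kQ_{k+1}}.
\]
Here $\Gamma_1=0$ and $\Gamma_{i+1}=(1-r_i)^2\Gamma_i+\kappa_i^2p_i(1-r_i)$. The shares are sorted, so $Z_ip_i=(i-1)p_i+Q_i\le1$. The definition of $\kappa$ then gives $\kappa_i^2p_i\le Z_i/(Z_i-1)$. We claim that
\[
\Gamma_i\le\frac{(i-1)(Z_i-i+1)}{Z_i-1}=\frac{i-1}{r_i(Z_i-1)}.
\]
This holds for $i=1$. If it holds for some $i<d$, then $r_i(Z_i-i+1)=1$ and $Z_i\le Z_{i+1}$ imply
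\[
\Gamma_{i+1}\le\frac{1-r_i}{r_i}\cdot\frac{(1-r_i)(i-1)+r_iZ_i}{Z_i-1}=\frac{i(Z_i-i)}{Z_i-1}\le\frac{i(Z_{i+1}-i)}{Z_{i+1}-1}.
\]
This proves the claim. Hence $|J\one_{\{i\}}|_x^2\le\bigl(Z_i(1-r_i)+(i-1)r_i\bigr)/(Z_i-1)=1$.
\end{proof}

\begin{lemma}[Regret of the map]
\label{lem:map_regret}
If $\max_jx_j-\min_jx_j\le a$, then
\[
\max_jx_j-\sum_jp_j(x)x_j\le g_K(a)+\frac{\log K}{L}.
\]
\end{lemma}

\begin{proof}
Take $h=x$ in \eqref{eq:D}. Then $0\le D_k\le a$, and the quantity to be bounded is $(1-p_1)D_1$. Let $\rho_k=(Z_k-k)/(Z_k-1)$. Since $(z-k)/(z-1)$ is nondecreasing in $z$, equation \eqref{eq:spacing} and the formula for $Z_{k+1}$ give
\[
\rho_k(x_k-x_{k+1})\le\int_{Z_k}^{Z_{k+1}}\frac{\mathrm dz}{\kappa(z)(z-1)},
\qquad
\rho_k(1-r_{k+1})\le\frac{Z_{k+1}-k}{Z_{k+1}-1}(1-r_{k+1})=\rho_{k+1}.
\]
By \eqref{eq:D}, the difference $\rho_kD_k-\rho_{k+1}D_{k+1}$ is at most the displayed integral. Sum over $k<d$, using $\rho_1=1$, $d\le K$, and $1/\kappa(z)\le\sqrt{z-1}/z+1/L$. With $\phi=\arctan\sqrt{Z_1-1}$, we obtain
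\[
D_1\le\int_{Z_1}^K\frac{\mathrm dz}{\kappa(z)(z-1)}\le2(\phi_K-\phi)+\frac1L\log\frac{K-1}{Z_1-1}.
\]
Set $u=\min\{a,2(\phi_K-\phi)\}$. Since $Z_1=1/p_1$, we have $1-p_1=\sin^2\phi\le q_K(u)$ and $Z_1-1\ge1-p_1$. Using also $D_1\le a$, we get
\[
(1-p_1)D_1\le uq_K(u)+\frac{1-p_1}{L}\log\frac{K-1}{1-p_1}\le g_K(a)+\frac{\log K}L.
\]
The last step uses that the entropy of $\bigl(p_1,\frac{1-p_1}{K-1},\dots,\frac{1-p_1}{K-1}\bigr)$ is at most $\log K$.
\end{proof}

These two lemmas determine the leading constant. The next three control the error terms.

\begin{lemma}[Second-order bound]
\label{lem:taylor}
If $\|h\|_\infty\le1/(4L)$, then $|p_i(x+h)-p_i(x)-\nabla p_i(x)\cdot h|\le7L^2|h|_x^2$.
\end{lemma}

\begin{proof}
The segment $y=x+th$, $t\in[0,1]$, splits into finitely many pieces on which the order of the coordinates is fixed. On each piece, $Z_k,p_k,m_k$ are $C^1$ in $t$ and $\kappa_k$ is Lipschitz. Thus the continuous function $\dot p_i=p_i(Jh)_i$ is Lipschitz. With all quantities evaluated and sorted at $y$, formula \eqref{eq:J} gives, almost everywhere,
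\[
\ddot p_i=p_i(Jh)_i^2+p_i\sum_{k<d}\dot\kappa_kD_k\psi_k(i)-p_i\sum_{k\le i}(\kappa_k-\kappa_{k-1})\dot m_k.
\]
The first term is at most $|Jh|_y^2\le L^2|h|_y^2$.

For the second term, $z/\sqrt{z-1}=2\cosh(\frac12\log(z-1))$, so $\log\kappa(z)$ is a $\frac12$-Lipschitz function of $\log(z-1)$. By \eqref{eq:Zdot}, $|\dot\kappa_k|\le L^2|D_k|/2$. Also $p_i|\psi_k(i)|\le|\psi_k|_y^2$, because $p_ir_k\le Q_{k+1}r_k=p_k(1-r_k)$ for $k<i$. The second term is thus at most $\frac12L^2\sum_kD_k^2|\psi_k|_y^2\le\frac12L^2|h|_y^2$ in absolute value.

For the third term, $(h-m_k\one)\one_{\{k,\dots,d\}}=\sum_{k\le l<d}D_l\psi_l$, so
\[
Q_k\dot m_k=\sum_{j\ge k}p_j(h_j-m_k)(Jh)_j=\sum_{k\le l<d}\kappa_lD_l^2|\psi_l|_y^2\in\bigl[0,L|h|_y^2\bigr].
\]
As $p_i\le Q_k$ for $k\le i$, inequality \eqref{eq:variation} bounds the third term by $3L^2|h|_y^2$ in absolute value.

Lemma~\ref{lem:jacobian} gives $|h|_y^2\le e|h|_x^2$. Hence $|\ddot p_i|\le\frac92eL^2|h|_x^2$, and Taylor's formula completes the proof.
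\end{proof}

\begin{lemma}[Pooling]
\label{lem:pooling}
For each $x$ and $i$, there is a partition of $[d]$ into at most $4L^2$ blocks with the following property. For $\zeta\in[-\frac18,\frac18]^d$, let $\bar\zeta$ replace each coordinate by the $p(x)$-weighted average of $\zeta$ over its block. Then, with the logarithm taken coordinatewise,
\[
\Bigl|p_i\bigl(x+L^{-1}\log(1+\zeta)\bigr)-p_i(x)-L^{-1}\nabla p_i(x)\cdot\zeta\Bigr|\le32\,|\bar\zeta|_x^2.
\]
\end{lemma}

\begin{proof}
Let $f(\zeta)=p_i(x+L^{-1}\log(1+\zeta))$. We first find a partition for which $f(\zeta)=f(\bar\zeta)$. If $d\le2L^2$, use singletons. Otherwise define $W_y(t)=\sum_je^{-L(t-y_j)_+}$, choose $t_0$ with $W_x(t_0)=2L^2$, and let
\[
\mathcal B=\{j\ne i:x_j\le t_0-1/(4L)\}.
\]
At most $2e^{1/4}L^2+1$ coordinates lie outside $\mathcal B$. Take these as singletons, and take $\mathcal B$ as one more block if it is nonempty.

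Let $y=x+L^{-1}\log(1+\zeta)$, so that $\|y-x\|_\infty\le1/(4L)$. Then $y_j\le t_0$ for $j\in\mathcal B$, and $W_y\ge2e^{-1/4}L^2\ge L^2$ on $(-\infty,t_0]$. On this half-line $\kappa(W_y)=L$, so $W_y$ is the solution of \eqref{eq:ode} for $y$, and we may take $H(t)=Lt$ there. On $[t_0,\infty)$, the solution is determined by $W_y(t_0)$ and the coordinates outside $\mathcal B$. Thus $H$ and the denominator in \eqref{eq:map} depend on $(y_j)_{j\in\mathcal B}$ only through
\[
\sum_{j\in\mathcal B}e^{Ly_j}=\sum_{j\in\mathcal B}e^{Lx_j}(1+\zeta_j).
\]
The case $y=x$ shows that $p_j(x)$ is proportional to $e^{Lx_j}$ on $\mathcal B$. The displayed sum is therefore the same for $\zeta$ and $\bar\zeta$, which proves $f(\zeta)=f(\bar\zeta)$.

Differentiating this identity at zero gives $\nabla p_i(x)\cdot\zeta=\nabla p_i(x)\cdot\bar\zeta$. Now let $h=L^{-1}\log(1+\bar\zeta)$, so that $|h_j|\le2|\bar\zeta_j|/L$ and $|h_j-\bar\zeta_j/L|\le\bar\zeta_j^2/L$. Lemma~\ref{lem:taylor} contributes an error of at most $28|\bar\zeta|_x^2$. Replacing $h$ by $\bar\zeta/L$ in the linear term contributes at most $4|\bar\zeta|_x^2$, because $|\partial_jp_i|\le4Lp_j$.
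\end{proof}

\begin{lemma}[Removing inferior arms]
\label{lem:removal}
Let $a>0$, and suppose that $\mathcal C\subseteq[d]$ contains every $j$ with $x_j\ge\max_lx_l-a$. Then $\|p(x)-p(x_{\mathcal C})\|_\infty\le2Lde^{-2a}$.
\end{lemma}

\begin{proof}
Lower all coordinates outside $\mathcal C$ by $t\ge0$. Since $H'\ge2$, each of them has share at most $e^{-2(a+t)}$. By Lemma~\ref{lem:jacobian}, every share changes at rate at most $4Lde^{-2(a+t)}$. As $t\to\infty$, identity \eqref{eq:Zidentity} shows that $Z(\min_{j\in\mathcal C}x_j)\to|\mathcal C|$. Above that level, \eqref{eq:ode} is eventually the equation for $x_{\mathcal C}$. By continuous dependence on the initial value, the shares converge to $p(x_{\mathcal C})$. Integrating the rate over $t$ proves the bound.
\end{proof}

\subsection{Concentration of the estimators}

From here through Section~\ref{sec:instability}, fix an admissible instance, assume \eqref{eq:range}, and take $\delta_0$ sufficiently small. Write $x=\mu/\lambda$, $x^\star=\max_jx_j$, and $\Delta_j=x^\star-x_j$.

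The functions $\eps\iota^2$ and $\eps\iota^4$ are increasing for small $\eps$. At the largest $\eps$ allowed by \eqref{eq:range}, we have $\iota\le C\log K\log(1/\delta)$. It follows that $\eps\sqrt K\iota^2\le\delta^5$ and $\eps\iota^4\le\delta^5$. The lower limit on $s$ then gives $T/K=(s/\sqrt K)/(\eps\sqrt K)\ge\iota^2/\delta^6$, so $n_0\ge\delta^2T/(2K\iota)$. Substituting in \eqref{eq:parameters}, we obtain
\begin{equation}
K\le\eps^{-2},\qquad L^4\eps\le\delta,\qquad n_0\ge\frac{\iota}{2\delta^4},\qquad \iota T_0\le3\delta^2T,\qquad \frac{\gamma}{\sqrt{n_0}}\le\min\Bigl\{\frac{\delta^2}{L},\,\delta\varsigma\Bigr\}.
\label{eq:facts}
\end{equation}

\begin{lemma}[Pilot concentration]
\label{lem:pilot}
Let $w(n)=\gamma\sqrt{n\vee n_0}/n$, and let $\mathcal G$ be the event that $|\overline Y_j(n)-x_j|\le w(n)$ for all $j\in[K]$ and $n\le T_0$. Then $\Prob(\mathcal G^c)\le\eps^4$. On $\mathcal G$, the set $\mathcal C$ contains every arm with $\Delta_j\le2\iota$.
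\end{lemma}

\begin{proof}
Consider the $n$ with $2^{k-1}n_0\le n\vee n_0\le2^kn_0$. By the sub-Gaussian maximal inequality, a given arm violates the bound for one of these $n$ with probability at most $2e^{-\gamma^2/(4\varsigma^2)}=2\eps^9$. At most $3K$ values of $k$ are needed, so $\Prob(\mathcal G^c)\le6K^2\eps^9\le\eps^4$.

Since $w$ is decreasing and $\omega_j\le w(T_0)$, on $\mathcal G$ we have
\begin{equation}
|I_j(n)-x_j-b(n)|\le2w(n)\le\frac{n\vee n_0}{n},\qquad n\le T_0.
\label{eq:index_error}
\end{equation}
Some arm receives at least $3n_0$ pilot pulls. When it was selected at count $2n_0$, its index was at most $x^\star+3\iota+1+\log(T_0/n_0)$. At that time, an arm $j\notin\mathcal C$ had count below $n_0$, and hence index at least $x_j+6\iota-1+\log(T_0/n_0)$. Therefore $\Delta_j\ge3\iota-2>2\iota$.
\end{proof}

Let $p^\circ=p(x_{\mathcal C})$. For $j\in\mathcal C$, define $\zeta_j=\Pi_je^{-L(x_j-\tilde x_j)}-1$. On $\mathcal A$ we then have $\hat x=x_{\mathcal C}+L^{-1}\log(1+\zeta)$.

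\begin{lemma}[Poisson estimator]
\label{lem:poisson}
Condition on the pilot variables $(Y,\omega)$, and suppose that $\mathcal G$ holds. Then $\Prob(\mathcal A^c)\le3\eps^4$. The variables $(\zeta_j)_{j\in\mathcal C}$ are independent, and
\[
\E\zeta_j=0,\qquad \E\zeta_j^2\le(1+C\delta)\frac{L^2\eps^2}{p_j^\circ},\qquad \E\zeta_j^4\le C\Bigl(\frac{L^2\eps^2}{p_j^\circ}\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Independence holds by construction. Fix $j\in\mathcal C$. By \eqref{eq:facts}, $\|\tilde x-x_{\mathcal C}\|_\infty\le\min\{\delta^2/L,\delta\varsigma\}$, so Lemma~\ref{lem:jacobian} gives $\tilde p_j\ge e^{-4\delta^2}p_j^\circ$. Also $B_j\ge\max\{n_0,(1-\delta)T_1\tilde p_j\}$. Hence
\begin{equation}
v:=\frac{L^2\varsigma^2}{\ell_j}\le\min\Bigl\{\frac{\delta^4}{\iota},\,(1+C\delta)\frac{L^2\eps^2}{p_j^\circ}\Bigr\}.
\label{eq:v}
\end{equation}

\noindent\emph{Moments.} Let $V_n=L(Y'_{j,n}-\tilde x_j)/\ell_j$ and $a_k=\ell_j\E V_1^k$. Then $a_1=L(x_j-\tilde x_j)$. A $\varsigma$-sub-Gaussian variable has variance at most $\varsigma^2$, so $a_2\le(1+\delta^2)v$. Since $\ell_j\ge1$, we also have $|a_3|\le Cv^{3/2}$ and $a_4\le Cv^2$. The Poisson generating function gives $\E\Pi_j^k=\exp\bigl(\ell_j(\E(1+V_1)^k-1)\bigr)$. Therefore $\E\zeta_j=0$, $\E\zeta_j^2=e^{a_2}-1\le(1+C\delta)v$, and
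\[
\E\zeta_j^4=e^{6a_2+4a_3+a_4}-4e^{3a_2+a_3}+6e^{a_2}-3\le a_4+Cv^2\le Cv^2.
\]
The moment bounds now follow from \eqref{eq:v}.

\smallskip
\noindent\emph{The event $\mathcal A$.} We exclude three events, each of probability at most $\eps^6$. First, the Chernoff bound gives $\Prob(P_j>B_j)\le e^{-\delta^2B_j/2}\le\eps^6$. Second, given a value $P_j\le B_j\le2\ell_j$, the sum $\sum_{n\le P_j}V_n$ has mean at most $2\delta^2$ in absolute value and variance proxy at most $2v\le2\delta^4/\iota$. So it exceeds $\delta/8$ in absolute value with probability at most $\eps^6$. Third, the sub-Gaussian bound $\E\exp\bigl((Y'_{j,1}-x_j)^2/(4\varsigma^2)\bigr)\le\sqrt2$ gives
\[
\Prob\Bigl(\sum_{n\le B_j}(Y'_{j,n}-x_j)^2>8B_j\varsigma^2\Bigr)\le e^{-B_j}\le\eps^6.
\]
Outside these events, $\sum_{n\le P_j}V_n^2\le36v\le\delta/8$. Every factor of $\Pi_j$ then lies in $[\frac12,\frac32]$, and $|\log\Pi_j|\le|\sum_nV_n|+\sum_nV_n^2\le\delta/4$. A union bound gives $\Prob(\mathcal A^c)\le3K\eps^6\le3\eps^4$.
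\end{proof}

\section{Regret Analysis}
\label{sec:regret}

\begin{proof}[Proof of the regret bound in \eqref{eq:upper}]
We have $N_j(T)\le2N_j^0+T\hat p_j+1$ and $\lambda\Delta_j\le2M$. The regret on the fixed instance is therefore at most
\begin{equation}
2\lambda\underbrace{\E\sum_{j:N_j^0\ge2}\Delta_jN_j^0}_{\text{Term (I)}}
+\lambda T\underbrace{\E\sum_{j\in\mathcal C}\Delta_j\hat p_j}_{\text{Term (II)}}+6MK.
\label{eq:regret_split}
\end{equation}

\noindent\textbf{Term (I) in \eqref{eq:regret_split}.} Let $\xi=\max_j\sup_{n\ge1}\bigl(|\overline Y_j(n)-x_j|-n_0/n\bigr)_+$. For $u>0$, the maximal inequality for the exponential supermartingale with parameter $\pm2u/\varsigma^2$ gives $\Prob(\xi>u)\le2Ke^{-2un_0/\varsigma^2}$. By \eqref{eq:facts}, $n_0\ge\gamma^2\ge\iota\varsigma^2$ and $K\le e^{2\iota}$. Hence $\Prob(\xi>1+u)\le2e^{-2u}$, and $\|\xi\|_2\le C$.

The index of an optimal arm is at least $x^\star-\xi$ throughout the pilot. If $N_j^0\ge2$, then arm $j$ had the largest index at count $N_j^0-1\ge N_j^0/2$. Using $\omega_j\le1$, we obtain
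\begin{equation}
\Delta_j\le2\xi+1+\frac{14\iota n_0}{N_j^0}+\log\frac{2T_0}{N_j^0}.
\label{eq:gap}
\end{equation}
Multiply by $N_j^0$ and sum. Concavity gives $\sum_jN_j^0\log(2T_0/N_j^0)\le T_0\log(2K)$, so Term (I) is at most $C\iota T_0\le C\delta^2T$.

\smallskip
\noindent\textbf{Term (II) in \eqref{eq:regret_split}.} On $\mathcal G$, the set $\mathcal C$ contains an optimal arm, and $\|\hat x-x_{\mathcal C}\|_\infty\le\delta/L$ whether or not $\mathcal A$ occurs. Lemmas~\ref{lem:jacobian} and~\ref{lem:map_regret}, with $(\log K)/L\le2\delta$ and $g_K<1$, give
\[
\sum_{j\in\mathcal C}\Delta_j\hat p_j\le e^{4\delta}\sum_{j\in\mathcal C}\Delta_jp_j^\circ\le g_K(2M/\lambda)+C\delta.
\]
On $\mathcal G^c$, inequality \eqref{eq:gap} still gives $\Delta_j\le C(\xi+\iota)$ for all $j\in\mathcal C$. By the Cauchy--Schwarz inequality, this event contributes at most $C\iota\eps^2\le C\delta$.

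\smallskip
\noindent\textbf{Combining the bounds.} Expression \eqref{eq:regret_split} is at most $\lambda Tg_K(2M/\lambda)+C\delta\lambda T+6MK$. Since $\lambda Tg_K(2M/\lambda)=F_{K,T}(s)$ and $\lambda T=\sigma T^{3/2}/s$, this is the stated bound.
\end{proof}

\section{Instability Analysis}
\label{sec:instability}

Fix an arm $i$. For any deterministic $z_i\in[0,T_0]$, both $N_i(T)$ and the constant $2z_i+T_1p_i(x)$ lie in $[0,T]$. The standard deviation of $N_i(T)$ is at most its $\|\cdot\|_2$-distance from this constant. Hence
\begin{equation}
\sqrt{\Var N_i(T)}\le
2\underbrace{\bigl\|(N_i^0-z_i)\one_{\mathcal G}\bigr\|_2}_{\text{Term }(\star)}
+T\underbrace{\bigl\|(\hat p_i-p_i(x))\one_{\mathcal G\cap\mathcal A}\bigr\|_2}_{\text{Term }(\star\star)}
+1+T\sqrt{\Prob\bigl((\mathcal G\cap\mathcal A)^c\bigr)}.
\label{eq:var_split}
\end{equation}

\subsection{Bound of Term $(\star)$ in \eqref{eq:var_split}}

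We compare the pilot counts with independent hitting times. This is a threshold form of the offline representation of index rules used by \citet{wang2026}.

\begin{lemma}
\label{lem:star}
There is a deterministic $z_i\in[0,T_0]$ for which Term $(\star)$ is at most $C\delta s$.
\end{lemma}

\begin{proof}
Work under $\Prob(\,\cdot\mid\mathcal G)$. Since $\mathcal G$ is an intersection of one event per arm, the index sequences of different arms remain independent. For $c\in\mathbb R$, let $\tau_j(c)$ be the first $n\in[T_0]$ with $I_j(n)\le c$, and let $\tau_j(c)=T_0$ if there is none. The variables $\omega_j$ have densities, so $\sum_j\E\tau_j(c)$ is continuous in $c$. Its limits at $-\infty$ and $+\infty$ are $KT_0$ and $K$. Fix $c$ with $\sum_j\E\tau_j(c)=T_0$, write $\tau_j=\tau_j(c)$, and set $z_i=\E\tau_i$.

If $N_l^0>\tau_l$ for some $l$, then arm $l$ was selected with index $I_l(\tau_l)\le c$. All current indices were at most $c$ at that time, so $N_j^0\ge\tau_j$ for every $j$. Thus the differences $N_j^0-\tau_j$ are either all nonnegative or all nonpositive. It follows that $|N_i^0-\tau_i|\le|T_0-\sum_j\tau_j|$, and by independence
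\begin{equation}
\|N_i^0-z_i\|_2\le2\Bigl(\sum_j\Var\tau_j\Bigr)^{1/2}.
\label{eq:hitting}
\end{equation}

Let $a_j$ be the smallest value that $\tau_j$ takes on $\mathcal G$. Suppose that it also takes a value $n+1$ with $n>a_j$. Applying \eqref{eq:index_error} to the two outcomes gives
\[
x_j+b(a_j)-2w(a_j)\le c<x_j+b(n)+2w(n).
\]
Since $\log(n/a_j)\ge1-a_j/n$ and $w$ is decreasing, we deduce that
\[
\frac{a_j\vee n_0}{a_j}\Bigl(1-\frac{a_j}n\Bigr)\le b(a_j)-b(n)\le4w(a_j).
\]
Hence $1-a_j/n\le4\gamma/\sqrt{a_j\vee n_0}\le1/2$, which gives $n\le2a_j$ and then $n-a_j\le8\gamma\sqrt{a_j}$. So $\tau_j$ lies in an interval of length $8\gamma\sqrt{a_j}+1$. As $\sum_ja_j\le T_0$,
\[
\sum_j\Var\tau_j\le128\gamma^2T_0+2K\le C\delta^2s^2,
\]
by \eqref{eq:facts}, the identity $\varsigma^2T=s^2$, and $\sqrt K\le\delta s$. Substitute this into \eqref{eq:hitting}. Term $(\star)$ is at most the conditional norm on its left side.
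\end{proof}

\subsection{Bound of Term $(\star\star)$ in \eqref{eq:var_split}}

\begin{lemma}
\label{lem:starstar}
Term $(\star\star)$ is at most $(1+C\delta)\eps$.
\end{lemma}

\begin{proof}
Condition on $(Y,\omega)$ and suppose that $\mathcal G$ holds. It suffices to prove the bound conditionally. Lemmas~\ref{lem:removal} and~\ref{lem:pilot} give
\begin{equation}
|p_i^\circ-p_i(x)|\le2LK\eps^4\le\delta\eps.
\label{eq:removal_error}
\end{equation}
If $i\notin\mathcal C$, then $\hat p_i=p_i^\circ=0$ and we are done.

Let $i\in\mathcal C$. On $\mathcal A$ we have $|\log(1+\zeta_j)|\le\delta/4+\delta^2$, so $\|\zeta\|_\infty\le1/8$. Apply Lemma~\ref{lem:pooling} at $x_{\mathcal C}$. For a block $\mathcal B$, write $p_{\mathcal B}^\circ=\sum_{j\in\mathcal B}p_j^\circ$ and $\bar\zeta_{\mathcal B}=\sum_{j\in\mathcal B}p_j^\circ\zeta_j/p^\circ_{\mathcal B}$. We obtain
\[
\bigl\|(\hat p_i-p_i^\circ)\one_{\mathcal A}\bigr\|_2\le\frac1L\Bigl\|\sum_{j\in\mathcal C}\partial_jp_i(x_{\mathcal C})\,\zeta_j\Bigr\|_2+32\sum_{\mathcal B}p_{\mathcal B}^\circ\bigl(\E\bar\zeta_{\mathcal B}^{\,4}\bigr)^{1/2}.
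\]
By Lemmas~\ref{lem:poisson} and~\ref{lem:sensitivity}, the square of the first term is at most
\[
(1+C\delta)\eps^2\sum_{j\in\mathcal C}\frac{(\partial_jp_i(x_{\mathcal C}))^2}{p_j^\circ}\le(1+C\delta)\eps^2.
\]
For the second term, independent centered variables satisfy $\E(\sum_jU_j)^4\le\sum_j\E U_j^4+3(\sum_j\E U_j^2)^2$. Lemma~\ref{lem:poisson} therefore gives
\[
\bigl(\E\bar\zeta_{\mathcal B}^{\,4}\bigr)^{1/2}\le C\sum_{j\in\mathcal B}\Bigl(\frac{p_j^\circ}{p_{\mathcal B}^\circ}\Bigr)^2\frac{L^2\eps^2}{p_j^\circ}=\frac{CL^2\eps^2}{p_{\mathcal B}^\circ}.
\]
There are at most $4L^2$ blocks, so the second term is at most $CL^4\eps^2\le C\delta\eps$. Adding \eqref{eq:removal_error} completes the proof.
\end{proof}

\subsection{Combining the bounds}

Lemmas~\ref{lem:pilot} and~\ref{lem:poisson} give $\Prob((\mathcal G\cap\mathcal A)^c)\le4\eps^4$. The last two terms of \eqref{eq:var_split} thus sum to at most $1+2\eps s\le C\delta s$. With Lemmas~\ref{lem:star} and~\ref{lem:starstar} and $T\eps=s$, we conclude that
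\[
\sqrt{\Var N_i(T)}\le(1+C\delta)s.
\]
The arm and the instance were arbitrary, so the proof of Theorem~\ref{thm:upper} is complete.

\section{Proof of the $K$-armed lower bound}
\label{sec:lower}

Fix an algorithm. For $\mu\in\mathbb R^K$, let $n_i(\mu)$ be the expectation of $N_i(T)$ when arm $j$ has law $\mathcal N(\mu_j,\sigma^2)$ for each $j$. This is the integral of a bounded function against a Gaussian density on $\mathbb R^{K\times T}$, so it is smooth in $\mu$.

\begin{lemma}[Information inequality]
\label{lem:information}
For $\mu\in[-M,M]^K$, $v\in\mathbb R^K$, and $i\in[K]$,
\[
|\nabla n_i(\mu)\cdot v|\le\frac{\Ins}{\sigma}\Bigl(\sum_jv_j^2\,n_j(\mu)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $X_t$ be the reward in round $t$, and put $\Xi=\sigma^{-2}\sum_{t\le T}v_{A_t}(X_t-\mu_{A_t})$. Under $\mu$, this is a sum of martingale differences, with $\E\Xi=0$ and $\E\Xi^2=\sigma^{-2}\sum_jv_j^2n_j(\mu)$. The likelihood ratio of the history under $\mu+\theta v$ with respect to $\mu$ is $\exp\bigl(\theta\Xi-\theta^2\sum_tv_{A_t}^2/(2\sigma^2)\bigr)$. All exponential moments of $|\Xi|$ are finite, so we may differentiate under the expectation at $\theta=0$. This gives $\nabla n_i(\mu)\cdot v=\operatorname{Cov}(N_i(T),\Xi)$, and the Cauchy--Schwarz inequality proves the lemma.
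\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu^i(a,b)$ have $a$ in coordinate $i$ and $b$ in all other coordinates. Define
\[
G(a,b)=1-\frac1{KT}\sum_{i=1}^Kn_i\bigl(\mu^i(a,b)\bigr).
\]
The counts sum to $T$, so $G(a,a)=1-1/K=\sin^2\phi_K$ for every $a$. The laws of the history under different mean vectors are mutually absolutely continuous. If $G$ equaled $0$ or $1$ at one point, it would therefore take that value everywhere. Hence $0<G<1$. For $a,b\in[-M,M]$ and $\alpha,\beta\in\mathbb R$, Lemma~\ref{lem:information} and the concavity of the square root give
\begin{equation}
|\alpha\,\partial_aG+\beta\,\partial_bG|\le\frac{\Ins}{\sigma\sqrt T}\sqrt{\alpha^2(1-G)+\beta^2G}.
\label{eq:G_gradient}
\end{equation}

Fix $\Delta\in[0,2M]$, and consider the curve defined by
\[
\dot a=-G(a,b),\qquad \dot b=1-G(a,b),\qquad (a(0),b(0))=(\Delta/2,-\Delta/2).
\]
The vector field is smooth and bounded, so the curve exists for all $t$. Along it, $a$ decreases, $b$ increases, and $a(t)-b(t)=\Delta-t$. It therefore stays in $[-M,M]^2$ until it reaches the diagonal at $t=\Delta$. Write $G_t=G(a(t),b(t))$. By \eqref{eq:G_gradient}, for $0\le t\le\Delta$,
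\[
|\dot G_t|\le\frac{\Ins}{\sigma\sqrt T}\sqrt{G_t(1-G_t)},
\qquad\text{that is,}\qquad
\Bigl|\frac{\mathrm d}{\mathrm dt}\arcsin\sqrt{G_t}\Bigr|\le\frac{\Ins}{2\sigma\sqrt T}.
\]
Since $\arcsin\sqrt{G_\Delta}=\phi_K$, integration gives $G_0\ge q_K\bigl(\Ins\Delta/(\sigma\sqrt T)\bigr)$. The average regret over the $K$ admissible instances $\mu^i(\Delta/2,-\Delta/2)$ equals $T\Delta G_0$. Maximizing over $\Delta$ proves $\Reg\ge F_{K,T}(\Ins)$.

If $\Ins<u_K\sigma\sqrt T/(2M)$, then \eqref{eq:cK}, \eqref{eq:F}, and $u_K>1/2$ give $\Reg\ge2MTq_K(u_K)>2MT/5$. So $\Reg\le2MT/5$ forces the second case of \eqref{eq:F}, which is the product bound.
\end{proof}

\begin{remark}[The range of the frontier formula]
\label{rem:range}
Suppose that $K\ge4$ and $\Reg\le MT/4$. In the all-zero Gaussian instance, choose an arm $j$ with $n_j(0)\le T/K$. The event $\{N_j(T)<T/2\}$ has probability at least $1/2$ there. Now raise the mean of arm $j$ to $4\Reg/T$. The regret bound forces $\E N_j(T)\ge3T/4$, so by Chebyshev's inequality the event now has probability at most $16\Ins^2/T^2$. The Kullback--Leibler divergence of the first law from the second is at most $8\Reg^2/(\sigma^2KT)$. The data-processing inequality gives
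\[
\Reg^2\ge\frac{\sigma^2KT}{8}\log\frac{T}{8\Ins}.
\]
Let $K\to\infty$ with $K\log K=o(T)$, and take $s=8T/\sqrt{K\log K}$. Then $\Reg^\star(s)\ge(\frac14-o(1))\sigma\sqrt{KT\log K}$, whereas $F_{K,T}(s)\le\frac18\sigma\sqrt{KT\log K}$. Thus $\log^2K$ in Corollary~\ref{cor:frontier} cannot be replaced by $\log^aK$ for any $a<1/2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The regret--instability frontier of $K$-armed bandits is given to first order by the explicit function $F_{K,T}$. It starts at the regret of round robin, follows a squared sine while instability is of order $\sqrt T$, and then becomes the hyperbola $\Reg\Ins=c_K\sigma T^{3/2}$. Passing from two arms to arbitrarily many raises this product by a factor of about $6.3$.

We have not determined the exact frontier when regret is $O(\sqrt{KT}\log^2K)$, and Remark~\ref{rem:range} shows that a different formula is needed in part of that window. It also remains open whether the constant $c_K$ can be attained without knowledge of the horizon.

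\end{document}
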